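# A Randomized Õ(n + K^{1/5}ε^{−4/5})-Time Approximation Scheme for Fixed-Horizon Content Promotion with Diffusion

Claude

*Autonomous unpublished manuscript*

**Problem Definition:** A platform selects at most $K$ of $n$ content items and divides one unit of promotion probability among them. Adoption then follows the online Bass model for $L$ periods. Lin et al. (2022) showed that maximizing adoption is NP-hard and gave a $(1-1/e)$-approximation. We ask how quickly the ratio $1-\varepsilon$ can be reached.

**Methodology:** We show that marginal adoption is convex in the promotion probability. This allows us to replace the budget by a quadratic penalty. We solve the penalized problem with an $\tilde O(N^{8/5})$ algorithm that approximates the $(\min,+)$-convolution of length-$N$ sequences whose second differences are bounded above.

**Results:** For each fixed $L$, we give a randomized $(1-\varepsilon)$-approximation in time $\tilde O(n+K^{1/5}\varepsilon^{-4/5})$ on a real RAM with bounded-degree root finding. This is at most $\tilde O(n+1/\varepsilon)$. If $L$ is part of the input, the term $n$ becomes $nL^2(K/\varepsilon)^{1/d}$ for any fixed $d$. Under the randomized Strong Exponential Time Hypothesis (SETH), a word-RAM scheme polynomial in $n$ needs exponent at least $1/2$ in $1/\varepsilon$, and at least $1$ if rewards are merely concave.

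**Managerial Implications:** For a fixed horizon, a loss of only a $1/n$ fraction of optimal adoption is attainable in time nearly linear in the corpus size. This guarantee is asymptotic, and we report no experiments.

**Key words:** Content Promotion, Bass Diffusion, Approximation Schemes, Min-Plus Convolution

## 1. Introduction

Promoting an item produces immediate clicks, and further clicks follow as adopters share it. Lin et al. (2022) capture both effects in the candidate generation and promotion (CGP) problem. They prove that the value of a candidate set is submodular. Their greedy algorithm attains the ratio $1-1/e$ in $O(nK^2)$ time, given oracles for marginal rewards and their inverses.

That guarantee permits a loss of more than a third of the optimum. Knapsack methods can make the loss arbitrarily small, but the closest published scheme has a time bound at least cubic in the corpus size (Bai and Cardonha 2023). This leads to our question:

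> *Can a nearly optimal promotion policy be computed in about the time needed to read the corpus, and how much does further accuracy cost?*

Both earlier algorithms rely on concavity. Bass adoption curves have an additional property: their derivatives are convex. After the budget is priced correctly, a small error in the total allocation has only a second-order cost. Accuracy $\varepsilon$ therefore needs a grid of about $\varepsilon^{-1/2}$ points, and we combine such grids in subquadratic time.

### 1.1. Contribution and Organization

- **A near-linear approximation scheme.** For fixed $L$, we obtain the ratio $1-\varepsilon$ in randomized real-RAM time $\tilde O(n+K^{1/5}\varepsilon^{-4/5})$. The ratio holds even for the adoptions caused by promotion alone. We also treat a variable horizon.
- **A convolution algorithm.** We compute the $(\min,+)$-convolution to constant additive error in expected time $\tilde O(N^{8/5})$, for length-$N$ sequences with first differences in $[-N,N]$ and second differences at most $1$.
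- **Conditional lower bounds.** Under randomized SETH, the exponent of $1/\varepsilon$ on a word RAM is at least $1/2$ for CGP. It is at least $1$ for general concave rewards.

Section 2 reviews earlier work, and Section 3 derives the shape of adoption curves. Section 4 presents the scheme, Section 5 gives the lower bounds, and Section 6 concludes. Proofs appear in Appendix A.

## 2. Literature Review

Our model is the adaptation of Bass (1969) by Lin et al. (2022). The journal version (Lin et al. 2024) also reports the ratio $1-1/e$. We use the static, undiscounted formulation of the working paper.

The closest algorithmic work concerns knapsack problems with a cardinality constraint (Caprara et al. 2000, Li et al. 2022). Bai and Cardonha (2023) allow divisible items with concave piecewise-linear utilities. Their scheme takes $O(n\bar m^2K/\varepsilon)$ time, where $\bar m\ge n$ counts all linear pieces, and they extend it to Lipschitz utilities. Our contribution is thus the running time, rather than the existence of a scheme. For comparison, 0–1 knapsack with a slightly relaxed capacity has a scheme with exponent $3/2+o(1)$ in $1/\varepsilon$ (Chen et al. 2026).

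A second stream studies structured $(\min,+)$-convolution. Monotone integer sequences of range $O(N)$ can be convolved in time $N^{3/2+o(1)}$ (Chi et al. 2022, Jin et al. 2026). Sequences within distance $\Delta$ of convexity take $\tilde O(N\Delta)$ time (Bringmann and Cassis 2023). For our sequences, both the range and the distance from convexity can have order $N^2$. We borrow from Chi et al. the method of counting modulo a random prime and removing false matches by refinement. We apply it separately to indices of nearly equal slope.

Several other ingredients are known. Our Lagrangian rounding follows the principle of Aubin and Ekeland (1976), and the quadratic envelopes are those of Moreau (1965). Random splitting with narrow windows is used by Bringmann and Cassis (2023). Two-level color coding comes from Bringmann (2017), and witness recovery by sampling appears in Seidel (1995).

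## 3. Adoption Curves of the Online Bass Model

Let $m$ be the market size. Item $v$ has coefficients $p_v,q_v\ge0$ with $p_v+q_v\le1$, and initial adoption $A_{v,0}\in[0,m]$. Under promotion probability $x\in[0,1]$,

$$A_{v,t+1}=A_{v,t}+p_v(m-A_{v,t})x+\frac{q_v}{m}A_{v,t}(m-A_{v,t}).\tag{1}$$

Write $R_v(x)=A_{v,L}$, and define the *lift* $f_v(x)=R_v(x)-R_v(0)$.

Call $f\in C^1[0,1]$ *regular* if $f(0)=0$ and $f'$ is nonnegative, nonincreasing and convex.

**Lemma 1 (Shape of the lift).** *Each lift has the form $f_v(x)=\sum_{j=1}^{2^L}a_j(1-(1-x)^j)$ with $a_j\ge0$. In particular, it is regular.*

## 4. Optimizing Adoption to Any Accuracy

### 4.1. Formulation and Main Results

Let $|\mathcal V|=n\ge K\ge1$. Since a candidate may receive probability zero, the CGP problem is equivalent to

$$\mathrm{OPT}=\max\Big\{\sum_{v\in S}f_v(x_v):\ S\subseteq\mathcal V,\ |S|=K,\ x\ge0,\ \sum_{v\in S}x_v=1\Big\}.\tag{2}$$

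Total adoption exceeds this objective by the constant $\sum_vR_v(0)\ge0$. Any ratio for (2) therefore also holds for total adoption.

We count operations on a randomized real RAM that finds roots of bounded-degree polynomials at unit cost. The notation $\tilde O$ hides polylogarithmic factors in the size parameters and in $1/\varepsilon$.

**Theorem 1 (Regular rewards).** *Suppose each $f_v$ is regular and is given by at most $P$ polynomial pieces of bounded degree. For $\varepsilon\in(0,1)$, there is an algorithm for (2) with running time*

$$\tilde O\big(nP+K^{1/5}\varepsilon^{-4/5}\big).$$

*Its output is always feasible, and has value at least $(1-\varepsilon)\mathrm{OPT}$ with probability at least $2/3$.*

**Theorem 2 (The CGP problem).** *For CGP, the same guarantee is attained in time*

*(i) $\tilde O(n+K^{1/5}\varepsilon^{-4/5})$ when $L$ is fixed;*

*(ii) $\tilde O(nL^2(K/\varepsilon)^{1/d}+K^{1/5}\varepsilon^{-4/5})$ when $L$ is part of the input, for any fixed integer $d\ge1$.*

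By the AM–GM inequality, $K^{1/5}\varepsilon^{-4/5}\le n+1/\varepsilon$. Independent repetitions reduce the failure probability exponentially.

### 4.2. The Approximation Scheme

#### 4.2.1. Pricing the Promotion Budget

Extend each $f_v$ to $[0,2]$ along its tangent at $1$. Its derivative remains nonnegative, nonincreasing and convex. For a price $\lambda\ge0$, set

$$\varphi_v=\max_{0\le x\le2}\{f_v(x)-\lambda x\}.$$

Let $\mu$ be the $K$th largest $\varphi_v$, let $\Phi(\lambda)$ be the sum of the $K$ largest, and put $D=\lambda+\Phi(\lambda)$. Define the nonnegative losses from skipping and from using an item:

$$s_v=(\varphi_v-\mu)^+,\qquad \ell_v(x)=\max\{\varphi_v,\mu\}+\lambda x-f_v(x).$$

For $|S|=K$ and weights $x\in[0,2]^S$, the identity $\Phi(\lambda)=K\mu+\sum_vs_v$ gives

$$\operatorname{loss}(S,x):=\sum_{v\notin S}s_v+\sum_{v\in S}\ell_v(x_v)=\Phi(\lambda)+\lambda\sum_{v\in S}x_v-\sum_{v\in S}f_v(x_v).\tag{3}$$

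A feasible solution thus has value $D$ minus its loss, and $\mathrm{OPT}\le D$.

**Lemma 2 (Lagrangian rounding).** *In $\tilde O(nP)$ time one can find a price with $D\le4\,\mathrm{OPT}$ and a feasible solution of loss at most $2D/K$.*

Fix this price. We may assume $\mathrm{OPT}>0$ and rescale rewards so that $D=K$. Then $\mu\le1$ and $\max\{K/4,K-2\}\le\mathrm{OPT}\le K$. If $\varepsilon K\ge2$, Lemma 2 already gives the required ratio. Henceforth assume $\varepsilon K<2$.

We next turn items into *elements* of comparable size.

- An item with $\varphi_v<6$ becomes one element $e$ with the same losses and with $\bar x_e=1$.
- Any other item becomes $r_v=\lfloor\varphi_v/6\rfloor$ *copies*. Each has $\ell_e(x)=\ell_v(r_vx)/r_v$, $s_e=5$ and $\bar x_e=1/r_v$.

Each $\ell_e$ is nonnegative and convex on $[0,2\bar x_e]$, with concave derivative. Put $K'=K+\sum_{\varphi_v\ge6}(r_v-1)$. The loss of a weighted set of elements is defined as in (3).

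**Lemma 3 (Reference solution).** *There are at most $2n$ elements, $K'\le2K$, and $\ell_e(0)\le12$ for all $e$. Some set of $K'$ elements has weights $x_e^*\in[\varepsilon/(4K^2),\bar x_e]$ that sum to $1$, with loss*

$$\Lambda\le K-(1-\varepsilon/4)\mathrm{OPT}\le5/2.$$

#### 4.2.2. Replacing the Budget by a Penalty

We designate $k$ elements, each of weight at least $w$, to absorb errors in the budget. The algorithm will enumerate $(w,k)$. Put $\gamma=160/w^2$ and $\alpha=\gamma/k$.

Each element has three kinds of *options* $(b,c)$, where $b$ is a weight and $c$ is a cost:

- *skipped:* $(0,s_e)$;
- *rigid:* $(x,\ell_e(x))$ for $x\in[0,\bar x_e]$;
- *flexible:* $\big(x-\ell_e'(x)/(2\gamma),\ \ell_e(x)-\ell_e'(x)^2/(4\gamma)\big)$ for an *anchor* $x\in[w,\bar x_e]$ with $\ell_e(x)\le3$.

A flexible option is the vertex of the parabola $y\mapsto c+\gamma(y-b)^2$ tangent to $\ell_e$ at the anchor. A *selection* gives each element one option, with exactly $K'$ elements not skipped and exactly $k$ flexible. Its penalized cost is

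$$\Psi=\sum_ec_e+\alpha\Big(\sum_eb_e-1\Big)^2.$$

**Lemma 4 (Restoring the budget).** *All options have nonnegative cost. A selection with $\Psi\le3$ can be converted in linear time into a feasible solution of (2) with value at least $K-\Psi$.*

#### 4.2.3. Merging Partial Selections

Write $\Delta F(i)=F(i+1)-F(i)$.

**Lemma 5 (Convolution).** *Let $N$ be a power of two. Let $F,G$ be real sequences, each indexed by at most $N$ consecutive integers, with first differences in $[-N,N]$ and second differences at most $1$. Put $C(z)=\min_{i+j=z}\{F(i)+G(j)\}$. A Las Vegas algorithm finds, for every $z$, a split $z=i+j$ with $F(i)+G(j)\le C(z)+2$, in total expected time $\tilde O(N^{8/5})$.*

At an interior optimal split, $F$ and $G$ have almost the same slope. Subtracting that slope makes both sequences vary slowly, and modular counting then becomes efficient.

A *table of size $N$* is a nonempty subset of $\mathbb R\times[0,\infty)$ formed by $N$ points or compact polynomial arcs of bounded degree.

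**Lemma 6 (Merging).** *Fix $\rho\in(0,1)$ and an integer $H\ge1$, and let $\tilde O$ also hide powers of $H$ and $\log(1/\rho)$. A table of size $N$ can be preprocessed in time $\tilde O(N+\rho^{-1/2})$. From preprocessed tables $T_0,T_1$, one can list $\tilde O(\rho^{-1/2})$ points of $T_0+T_1$, with their summands, in expected time $\tilde O(\rho^{-4/5})$.*

*The list always has the following property. Suppose that $(\beta_j,c_j)\in T_j$, that $E_0:=\sum_{j=0}^1(c_j+\beta_j^2)\le3/\rho$, that $a\in[1,2]$, and that $|y-\beta_0-\beta_1|\le2$. Then some listed $(\beta,c)$ satisfies*

$$c+a(\beta-y)^2\le c_0+c_1+a(\beta_0+\beta_1-y)^2+\rho(E_0+2^{-H}).$$

#### 4.2.4. Assembling the Candidate Set

Set

$$t=\lceil\log_2K'\rceil+8,\qquad h=\lfloor\log_2K'\rfloor,\qquad H=h+\lceil2\log_2(2t)\rceil,$$

$$W=5200\,t^3(H+1),\qquad \rho=\frac{\varepsilon K}{8(W+4H)}.$$

Send each element along an independent uniform path in a complete binary tree of depth $h$. At each node of depth $h$, continue this process to depth $H$ in $t$ independent trials.

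A *partial selection* at a node of depth $i$ assigns options to the elements at that node. Its *point* is

$$(\beta,c)=\Big(\sqrt\alpha\,\big(\textstyle\sum_eb_e-2^{-i}\big),\ \sum_ec_e\Big).$$

Points of siblings add, and $\Psi=c+\beta^2$ at the root. The *signature* $(g,g')$ counts the elements that are not skipped and those that are flexible. It is *admissible* if both conditions below hold:

- $|g-K'2^{-i}|\le t\sqrt{K'2^{-i}}$ for $i\le h$; $g\le2t$ for $h<i<H$; and $g\le1$ for $i=H$.
- $g'=k2^{-i}$ if $2^i\le k$, and $g'\le1$ otherwise.

**Algorithm 1.** For all powers of two $w\in[\varepsilon/(8K^2),1]$ and $k\in[1,K']$:

1. At each leaf, store all points of each admissible signature in a table.
2. Work upward. Apply Lemma 6 to each pair of sibling tables whose signatures have an admissible sum. Add the listed points to the parent's table for that sum. At depth $h$, pool the $t$ trials.
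3. Minimize $c+\beta^2$ over the root table of signature $(K',k)$, if it exists. If the minimum is at most $3$, recover the selection and apply Lemma 4.

Return the best solution found, including that of Lemma 2.

The main difficulty in the analysis is that successive replacements can move partial weights far from their means. We control this movement with a potential that charges $\rho\beta^2$ at each node. Removing two children from the potential pays for the weight-dependent error of their merge.

## 5. Limits on the Running Time

Abboud et al. (2022) prove that, under SETH, for every $\delta>0$ there is $\delta'>0$ such that Subset Sum with $n$ numbers and target $B$ has no $O(B^{1-\delta}2^{\delta'n})$ algorithm. Their reduction gives the same conclusion for randomized algorithms under randomized SETH. Part (i) below combines it with a quantitative variant of the hardness reduction of Lin et al. (2022).

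**Theorem 3 (Lower bounds).** *Assume randomized SETH and fix $\delta>0$. No randomized word-RAM algorithm attains the ratio $1-\varepsilon$*

*(i) for CGP with $L=2$ in time $n^{O(1)}\varepsilon^{-1/2+\delta}$;*

*(ii) for (2) with nondecreasing concave rewards of two linear pieces in time $n^{O(1)}\varepsilon^{-1+\delta}$.*

Part (ii) explains why we need more than the concavity used in earlier work.

## 6. Conclusion

For a fixed horizon, content promotion has a randomized approximation scheme that is nearly linear in $n+1/\varepsilon$ and sublinear in $1/\varepsilon$. Our upper bound counts real operations, and we have not analyzed its bit complexity. The gap between the exponents $1/2$ and $4/5$ remains open. So does the extension to discounted adopters, which Lemma 1 does not cover.

## References

Abboud, A., Bringmann, K., Hermelin, D., and Shabtay, D. (2022). SETH-based lower bounds for subset sum and bicriteria path. *ACM Transactions on Algorithms*, 18(1).

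Aubin, J.-P. and Ekeland, I. (1976). Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research*, 1(3):225–245.

Bai, M. and Cardonha, C. (2023). Cardinality-constrained continuous knapsack problem with concave piecewise-linear utilities. arXiv:2302.03781.

Bass, F. M. (1969). A new product growth for model consumer durables. *Management Science*, 15(5):215–227.

Bringmann, K. (2017). A near-linear pseudopolynomial time algorithm for subset sum. In *SODA*.

Bringmann, K. and Cassis, A. (2023). Faster 0-1-knapsack via near-convex min-plus-convolution. arXiv:2305.01593.

Caprara, A., Kellerer, H., Pferschy, U., and Pisinger, D. (2000). Approximation algorithms for knapsack problems with cardinality constraints. *European Journal of Operational Research*, 123(2):333–345.

Chen, L., Lian, J., Mao, Y., and Zhang, G. (2026). From convolution to knapsack approximation. arXiv:2611.22809.

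Chi, S., Duan, R., Xie, T., and Zhang, T. (2022). Faster min-plus product for monotone instances. In *STOC*.

Jin, C., Park, J., Saha, B., and Xu, Y. (2026). Deterministic monotone min-plus product and convolution. arXiv:2605.07150.

Li, W., Lee, J., and Shroff, N. (2022). A faster FPTAS for knapsack problem with cardinality constraint. *Discrete Applied Mathematics*. arXiv:1902.00919.

Lin, Y., Wang, M., Shen, Z.-J. M., Zhang, H., and Zhang, R. (2022). Content promotion for online content platforms with diffusion effect. Working paper.

Lin, Y., Wang, M., Zhang, H., Zhang, R., and Shen, Z.-J. M. (2024). Content promotion for online content platforms with the diffusion effect. *Manufacturing & Service Operations Management*. doi:10.1287/msom.2022.0172.

Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93:273–299.

Seidel, R. (1995). On the all-pairs-shortest-path problem in unweighted undirected graphs. *Journal of Computer and System Sciences*, 51(3):400–403.

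Sharir, M. and Agarwal, P. K. (1995). *Davenport–Schinzel Sequences and Their Geometric Applications*. Cambridge University Press.

## Appendix A: Proofs

### A.1. Proofs in Section 3

*Proof of Lemma 1:* Drop the index $v$ and put $u_t=1-A_t/m$. Equation (1) becomes

$$u_{t+1}=u_t\big[(1-p-q)+p(1-x)+qu_t\big].$$

By induction, $u_t$ is a polynomial in $1-x$ with nonnegative coefficients and degree at most $2^t$. The representation follows from $f(x)=m(u_L(0)-u_L(x))$. Each function $j(1-x)^{j-1}$ is nonnegative, nonincreasing and convex on $[0,1]$, so $f$ is regular. $\square$

### A.2. Proofs in Section 4

*Proof of Lemma 2:* Put $f_{\max}=\max_vf_v(1)\le\mathrm{OPT}$. The case $f_{\max}=0$ is trivial. Concavity gives $f_v(2)\le2f_{\max}$.

A *response* to a price consists of $K$ items with the largest $\varphi_v$ and a maximizer $x_v$ for each. At price $0$, some response has all $x_v=2$. At price $2Kf_{\max}$, every maximizer is at most $1/K$.

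After $O(\log(2K))$ bisection steps we have prices $\lambda^-\le\lambda\le\lambda^-+f_{\max}/(2K^2)$, with respective responses $(S^-,x^-)$ and $(S^+,x^+)$. The first response has total weight at least $1$, and the second at most $1$. At price $\lambda$, the second has loss zero. Since $\Phi$ is nonincreasing, (3) gives

$$\operatorname{loss}(S^-,x^-)=\Phi(\lambda)-\Phi(\lambda^-)+(\lambda-\lambda^-)\sum_vx_v^-\le f_{\max}/K.$$

Match $S^+$ with $S^-$, matching common items to themselves. Switch the pairs one at a time from their $+$ state to their $-$ state. Stop at a switch that takes the total weight from at most $1$ to at least $1$. Reduce the weight of its entering item $v$ to a value $x$ that makes the total exactly $1$.

If $v$ is common, then $x$ lies between $x_v^+$ and $x_v^-$, so $\ell_v(x)\le\ell_v(x_v^-)$. Otherwise $\ell_v(0)=\mu$, and convexity gives $\ell_v(x)\le\mu+\ell_v(x_v^-)$. Every other item is in its $+$ or $-$ state. The loss is therefore at most $\mu+f_{\max}/K$.

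This is at most $2D/K$, because $\mu\le D/K$ and $f_{\max}\le D$. It is also at most $3f_{\max}$, so $D\le4\,\mathrm{OPT}$. Each response takes $\tilde O(nP)$ time. $\square$

*Proof of Lemma 3:* Items with $\varphi_v\ge6>\mu$ are among the $K$ largest, so $\sum r_v\le D/6=K/6$. This gives the two size bounds. Also $\ell_e(0)$ equals either $\max\{\varphi_v,\mu\}<6$ or $\varphi_v/r_v<12$.

Take an optimal solution and replace each of its $K$ weights $x_v$ by $(1-\varepsilon/4)x_v+\varepsilon/(4K)$. By concavity and monotonicity, its value is at least $(1-\varepsilon/4)\mathrm{OPT}$. Its loss is thus at most $K-(1-\varepsilon/4)\mathrm{OPT}\le2+\varepsilon K/4\le5/2$.

An item with $\varphi_v\ge6$ has $s_v\ge5$, so it belongs to this solution. Dividing its weight equally among its $r_v\le K$ copies preserves the loss and gives the stated range of weights. $\square$

*Proof of Lemma 4:* Consider a flexible option $(b,c)$ with anchor $x$, and write $\ell=\ell_e$. Let $g$ be any difference quotient of $\ell'$ on $[x/2,2\bar x_e]$. Since $\ell'$ is concave, all its difference quotients on $[0,x/2]$ are at least $g$. Hence

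$$g(x/4)^2\le\ell(0)-2\ell(x/4)+\ell(x/2)\le12+\tfrac12(12+3)<20.$$

Thus $g\le320/w^2=2\gamma$. Integrating from $x$ gives

$$0\le\ell(y)\le c+\gamma(y-b)^2\qquad\text{for }|y-x|\le w/2,\tag{4}$$

with equality on the right at $y=x$.

Suppose $|b-x|>w/4$. Moving from $x$ toward $b$ by $w/4$ would lower the right side by at least $\gamma(w/4)^2=10$. This is impossible, since it starts at $\ell(x)\le3$. Thus $|b-x|\le w/4$, and (4) at $y=b$ gives $c\ge0$.

Now take a selection with $\Psi\le3$, and let $\delta=1-\sum_eb_e$. Give each flexible element the weight $b_e+\delta/k$, and leave rigid weights unchanged. The weights now sum to $1$.

Since $k\gamma(\delta/k)^2=\alpha\delta^2\le3$, we have $|\delta/k|<w/4$. The new weights therefore lie in the range of (4), and the resulting loss is at most $\Psi$.

No copy is skipped, because skipping costs $5$. Combine the copies of each item by adding their weights. By Jensen's inequality this does not increase the loss. Exactly $K$ items remain, and (3) gives the claim. $\square$

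*Proof of Lemma 5:* Shift indices and subtract constants so that both sequences start at index $0$ with value $0$. All values are then $O(N^2)$, and floors can be computed by binary search. If a sequence has at most two terms, use direct enumeration.

**Step 1: A coarse answer.** Recursively convolve $F(2i)/4$ with $G(2j)/4$, and also with $G(2j+1)/4$. These sequences satisfy the hypotheses for $N/2$. For each $z$, let $\tilde C(z)$ be the best value among the split returned, if any, and the splits in which an index is an endpoint.

We claim that

$$C(z)\le\tilde C(z)\le C(z)+10.\tag{5}$$

If an optimal split uses an endpoint, then $\tilde C(z)=C(z)$. Otherwise, note that $i\mapsto F(i)+G(z-i)$ has second differences at most $2$. Moving its interior minimizer to an adjacent even index, if necessary, costs at most $2$. The recursion loses at most $8$ more. This proves (5).

**Step 2: Grouping by slope.** Moving one index of an optimal split shows that $|\Delta C|\le N$. If an optimal split of $z$ has an interior index, say $i$, then

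$$C(z\pm1)\le F(i\pm1)+G(j).\tag{6}$$

Thus the second difference of $C$ is at most $1$, except at sums of two endpoints. Solve these at most four targets directly. The other targets form at most three intervals, and we treat one interval at a time.

Choose a power of two $\sigma=\Theta(N^{1/5})$. Partition this target interval, and the interior indices of $F$ and $G$, into *blocks* using aligned intervals of length $\sigma$. For $\theta\in\sigma\mathbb Z$, say that such an index $i$ of $U\in\{F,G,\tilde C\}$ *fits* $\theta$ if

$$\Delta U(i)\le\theta+12\sigma\quad\text{and}\quad\Delta U(i-1)\ge\theta-12\sigma.$$

Let $I_\theta,J_\theta,Z_\theta$ be the respective sets of fitting indices. By (5), indices in $Z_\theta$ satisfy these inequalities for $C$ with $22\sigma$ in place of $12\sigma$. We need three facts.

(a) *Every optimal split with two interior indices lies in $I_\theta\times J_\theta$, with $z\in Z_\theta$, for some $\theta$.* Optimality and the second-difference bounds give

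$$\Delta F(i)\le\Delta F(i-1)+1\le\Delta G(j)+1\le\Delta G(j-1)+2\le\Delta F(i)+2.$$

Also (6) gives $\Delta C(z)\le\Delta F(i)$ and $\Delta C(z-1)\ge\Delta F(i-1)$. Take $\theta$ nearest to $\Delta F(i)$ and use (5).

(b) *If $i<i'$ lie in one block and fit $\theta$, then the corresponding $U\in\{F,G,C\}$ satisfies*

$$|U(i')-U(i)-\theta(i'-i)|\le23\sigma(i'-i).$$

Indeed, each intervening first difference lies between $\Delta U(i'-1)-\sigma$ and $\Delta U(i)+\sigma$.

(c) *There are $O(N/\sigma)$ pairs consisting of a block and a slope that one of its indices fits.* For a block $[i_1,i_2]$ of $U\in\{F,G,C\}$, such a slope lies in $[\Delta U(i_2)-23\sigma,\ \Delta U(i_1-1)+23\sigma]$. Their number is at most $47+(\Delta U(i_1-1)-\Delta U(i_2))/\sigma$, which is positive. These bounds telescope to $O(N/\sigma)$.

By (c), all fitting sets have total size $O(N)$. They can be stored in binary trees in $\tilde O(N)$ time. Let $\nu_\theta$ count the blocks meeting $I_\theta$ plus those meeting $J_\theta$. Then $\sum_\theta\nu_\theta=O(N/\sigma)$.

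**Step 3: Solving one slope.** Fix $\theta$ and write $\nu=\nu_\theta$. A *query* consists of $z\in Z_\theta$ and an integer $\tau\in[\tilde C(z)-12,\tilde C(z)]$. The *discrepancy* of a split $(i,j)\in I_\theta\times J_\theta$ of $z$ is $\lfloor F(i)\rfloor+\lfloor G(j)\rfloor-\tau$. A split of discrepancy zero *solves* the query.

By (a) and (5), an interior optimal split solves a query with $\tau\le C(z)$, for some slope. Every solution of that query has value below $C(z)+2$. It therefore suffices to find one solution of each solvable query, and to return the best split found for each $z$.

If $\nu\sigma^{3/2}\le\sqrt N$, enumerate all pairs. There are at most $(\nu\sigma)^2\le\nu\sqrt{\sigma N}$.

Otherwise put $\Pi=\lceil\nu\sigma^{3/2}/\sqrt N\rceil$ and choose a uniformly random prime $\pi\in[\Pi,2\Pi]$. Using the fast Fourier transform, compute

$$\Big(\sum_{i\in I_\theta}X^iY^{\lfloor F(i)\rfloor}\Big)\Big(\sum_{j\in J_\theta}X^jY^{\lfloor G(j)\rfloor}\Big)\bmod(Y^\pi-1)$$

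in $\tilde O(N\Pi)$ time. For each query, the product counts the splits whose discrepancy is divisible by $\pi$. We list and subtract the *false matches*, whose discrepancy is a nonzero multiple of $\pi$.

A *box* of side $r\in\{\sigma,\sigma/2,\dots,1\}$ is a triple of aligned intervals of length $r$. They must meet $I_\theta,J_\theta,Z_\theta$ respectively, and the third must meet the sum of the first two. There are $O((\nu\sigma/r)^2)$ such boxes.

Choose fitting representatives $i_0,j_0,z_0$ of each box, independently of $\pi$. By (b) and (5), all discrepancies in the box lie in an explicit interval of length $O(\sigma r)$ centered at

$$(F(i_0)-\theta i_0)+(G(j_0)-\theta j_0)-(\tilde C(z_0)-\theta z_0).$$

Start with all boxes of side $\sigma$. Subdivide a box only if its interval contains a nonzero multiple of $\pi$, and inspect boxes of side $1$ directly. This finds every false match.

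The integers in each interval have magnitude $O(N^2)$, so each nonzero one has $O(\log N)$ prime divisors. There are $\Omega(\Pi/\log\Pi)$ primes to choose from. A box is therefore subdivided with probability $\tilde O(\sigma r/\Pi)$. Summing over $r$, the expected listing time is $\tilde O(\nu^2+\nu^2\sigma^3/\Pi)$.

We now know how many solutions each query has. To extract one, retain each $i\in I_\theta$ independently at rate $2^{-b}$, for each $b=0,\dots,\log_2N$. Repeat the multiplication, once as above and once with term $i$ weighted by $i$. Subtract the retained false matches. This gives the number of retained solutions and the sum of their first indices.

For each solvable query, some rate leaves exactly one solution with constant probability, and the sum identifies it. Repeat until all solvable queries are resolved. The expected number of rounds is $O(\log N)$, independently of $\pi$.

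**Step 4: Total time.** Summing over slopes, the expected work outside the recursion is

$$\tilde O\Big(N+\sum_\theta\big(\nu_\theta^2+\nu_\theta\sigma^{3/2}\sqrt N\big)\Big)=\tilde O\big(N^2/\sigma^2+N^{3/2}\sigma^{1/2}\big)=\tilde O(N^{8/5}).$$

Two recursive calls of size $N/2$ preserve this bound. $\square$

*Proof of Lemma 6:* Let $M$ be the least power of two with $M^2\ge320/\rho$.

**Preprocessing.** For each power of two $E\in[2^{-H},8/\rho]$, form

$$T^E=\{(\beta/\sqrt E,\ c/E):(\beta,c)\in T,\ c+\beta^2\le E\}\subseteq[-1,1]\times[0,1].$$

If this set is nonempty, let $\beta^-$ and $\beta^+$ be its extreme first coordinates. For each power of two $\omega\in[2^{-H-1},2]$, consider the left window $[\beta^-,\beta^-+\omega]$ and the right window $[\beta^+-\omega,\beta^+]$.

For each window, map its first coordinate increasingly and affinely onto $\xi\in[0,1]$. Over the points of $T^E$ in the window, compute, with minimizers,

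$$U(i)=\min\{c+32(\xi-i/M)^2\},\qquad -M\le i\le2M.$$

Each point or arc meeting the window contributes a continuous semialgebraic function of $i/M$ of constant description complexity. The lower envelope of $N$ such univariate functions can be computed in $O(N\log^2N)$ time (Sharir and Agarwal 1995). This proves the preprocessing bound.

**Merging.** The sequence $M^2U/64$ is $i^2/2$ plus a concave sequence. Its second differences are thus at most $1$, and its first differences lie in $[-2M,2M]$. For each $E$, $\omega$ and side, apply Lemma 5 to the two such sequences from $T_0$ and $T_1$, with length parameter $4M$. For each returned split, list the sum of the two original minimizing points. The size and time bounds follow.

**Choosing a window.** Take the power of two $E$ with $E_0+2^{-H}\le E<2(E_0+2^{-H})$. Work in its scaled coordinates, scaling $y$ as well. The given points lie in $T_0^E$ and $T_1^E$, and $|y|\le2+2^{H+1}$. Put $\psi(\beta)=a(\beta-y)^2$.

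If $|y|\le3$, use the right windows with $\omega=2$. They contain all points, and $\omega|\psi'|\le40$ on $[-2,2]$.

If $y>3$, choose $\omega$ with $1\le\omega(y-2)<2$. On $[-2,2]$,

$$2(y-2)\le-\psi'\le4(y+2)\le20(y-2).$$

If a given point lies outside its right window, replace it by a rightmost point. This lowers $\psi$ by at least $2$ and raises the cost by at most $1$. We may therefore assume that both points lie in their right windows. Again $\omega|\psi'|\le40$. The case $y<-3$ is symmetric.

**Bounding the error.** Let $\xi=\xi_0+\xi_1$ be the sum of the window coordinates of this pair, and let $c$ be its total cost. As a function of this sum, $\psi$ is a quadratic $\hat\psi$ with leading coefficient $a\omega^2\le8$ and $|\hat\psi'(\xi)|\le40$. Put $z=\xi-\hat\psi'(\xi)/32$, and let $\hat z$ be a nearest multiple of $1/M$.

The numbers $z_j=\xi_j+(\hat z-\xi)/2$ lie in $[-1,2]$ and sum to $\hat z$. Round them to the grid by opposite amounts of size at most $1/(2M)$. This gives a split of $M\hat z$ with $U_0+U_1\le c+16(\xi-\hat z)^2+16/M^2$.

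Lemma 5 loses at most $128/M^2$. Since $32u^2+32v^2\ge16(u+v)^2$, the listed pair, with totals $(\xi',c')$, satisfies

$$c'+16(\xi'-\hat z)^2\le c+16(\xi-\hat z)^2+144/M^2.$$

With $\delta=\xi'-\xi$, we also have

$$\hat\psi(\xi')-\hat\psi(\xi)-16\big[(\xi'-\hat z)^2-(\xi-\hat z)^2\big]\le32(\hat z-z)\delta-8\delta^2\le8/M^2.$$

Adding gives $c'+\hat\psi(\xi')\le c+\hat\psi(\xi)+\rho/2$. Multiplying by $E$ completes the proof. $\square$

*Proof of Theorem 1:* Feasibility follows from Lemmas 2 and 4. We show that Algorithm 1 nearly matches the reference solution of Lemma 3.

**Step 1: A suitable pair $(w,k)$.** Order the reference weights as $x_{(1)}\ge\dots\ge x_{(K')}$, and put $Q=\sum_ix_{(i)}^2$. Choose $j$ to maximize $jx_{(j)}^2$. The harmonic sum gives $Q\le tjx_{(j)}^2$.

Let $w$ be the power of two in $(x_{(j)}/2,x_{(j)}]$. Let $k$ be the largest power of two not exceeding $\max\{1,j/t\}$. The algorithm tries this pair. Since $j\le2tk$, we get $Q\le8t^2kw^2$, and so

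$$\alpha Q\le1280t^2.\tag{7}$$

**Step 2: A suitable tree.** Let $x_u^*$ be the reference weight at node $u$, and let $i(u)$ be its depth. Consider four events.

(a) The number of reference elements is admissible at every node of depth at most $h$. Each count is binomial with mean at least $1$. Bernstein's inequality bounds its failure probability by $2\exp(-t^2/(2+2t/3))\le2e^{-t}$. The total is at most $4K'e^{-t}$.

(b) Every node of depth $\log_2k$ contains a reference element of weight at least $w$. This is certain if $k=1$. Otherwise $j\ge tk$, and it fails with probability at most $ke^{-t}$.

(c) At every node of depth $h$, some trial sends its reference elements to distinct leaves. Given (a), the node has at most $2t$ of them. Each trial has at least $(2t)^2$ leaves and succeeds with probability at least $1/2$. The conditional failure probability is at most $K'2^{-t}$.

(d) We have $\sum_{i(u)\le h}(x_u^*-2^{-i(u)})^2\le8(h+1)Q$. Each level contributes at most $Q$ in expectation, so this fails with probability at most $1/8$.

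The total failure probability is at most $6/256+1/8<1/6$. Assume all four events hold. Keep one successful trial at each node of depth $h$, which leaves a complete binary tree of depth $H$. At every depth $i>h$, Cauchy–Schwarz gives

$$\sum_{i(u)=i}(x_u^*-2^{-i})^2\le\sum_{i(u)=i}(x_u^*)^2\le2tQ.\tag{8}$$

**Step 3: The reference selection.** At each node of depth $\log_2k$, make one element from (b) flexible, with anchor $x_e^*$. This is allowed because $\ell_e(x_e^*)\le\Lambda\le3$. Make the other reference elements rigid at their weights, and skip the rest. The signature at every node is admissible.

By tangency,

$$\sum_ec_e+\gamma\sum_{e\text{ flexible}}(b_e-x_e^*)^2=\Lambda.$$

For any set $J$ of flexible elements, Cauchy–Schwarz gives $\alpha(\sum_J(b_e-x_e^*))^2\le\gamma\sum_J(b_e-x_e^*)^2$. Hence $\Psi\le\Lambda$. Moreover, if $b_u$ is the total option weight at $u$, then $\sum_u\alpha(b_u-x_u^*)^2\le3$ on each level. Combining this with (d), (7) and (8) yields

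$$\sum_u\beta_u^2\le(H+1)(4t\alpha Q+6)\le W.$$

**Step 4: The potential.** Initially all nodes are *active*, and each leaf holds its reference point. We process internal nodes in order of decreasing depth. Processing a node deactivates its children and assigns it a point from its table of the reference signature. An unprocessed internal node holds the sum of its children's points. Define

$$\Omega=c_{\rm root}+\beta_{\rm root}^2+\rho\sum_{u\text{ active}}\beta_u^2.$$

Initially $\Omega\le\Lambda+\rho W$.

Suppose $\Omega\le3$ just before we process $u$, whose children hold $(\beta_0,c_0)$ and $(\beta_1,c_1)$. Then $\sum_j(c_j+\beta_j^2)\le3/\rho$. Deactivating the children lowers $\Omega$ by $\rho(\beta_0^2+\beta_1^2)$.

As a function of the point $(\beta,c)$ at $u$, the remaining potential is

$$c+a(\beta-y)^2+\Omega_0,\qquad a=1+\rho(i(u)+1)\in[1,2].$$

Here $\Omega_0\ge0$, because all other terms are squares or nonnegative costs. Thus $|y-\beta_0-\beta_1|\le\sqrt3<2$, and Lemma 6 supplies a point in the table at $u$. The net increase in $\Omega$ is at most $\rho(c_0+c_1+2^{-H})$.

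At the start of a level, the children's costs sum to at most $3$. The whole level therefore adds at most $4\rho$. By induction, at all times

$$\Omega\le\Lambda+\rho(W+4H)=\Lambda+\varepsilon K/8<3.$$

At the end, the root table contains a selection with $\Psi\le\Lambda+\varepsilon K/8$. By Lemmas 3 and 4, and since $K\le4\,\mathrm{OPT}$, the output has value at least

$$(1-\varepsilon/4)\mathrm{OPT}-\varepsilon K/8\ge(1-\varepsilon)\mathrm{OPT}.$$

**Step 5: Running time.** There are $\tilde O(K)$ nodes, and each element reaches $t$ leaves. At a leaf, at most one element is not skipped, and its options form $O(P)$ arcs. The leaf tables thus have total size $\tilde O(nP)$.

A node of depth $i<h$ performs $\tilde O(K2^{-i})$ merges. Every deeper node performs $\tilde O(1)$. There are therefore $\tilde O(K)$ merges in total. Including preprocessing and all pairs $(w,k)$, the expected time is

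$$\tilde O(nP+K\rho^{-4/5})=\tilde O(nP+K^{1/5}\varepsilon^{-4/5}).$$

If the algorithm exceeds six times this bound, stop and return the solution of Lemma 2. This adds at most $1/6$ to the failure probability. $\square$

*Proof of Theorem 2:* Part (i) follows from Lemma 1 and Theorem 1 with $P=1$.

For (ii), we approximate each lift $f$ by a regular piecewise polynomial. Put $\zeta=\varepsilon/(4K)$, $\eta=(\zeta/(d+1))^{1/d}$ and $x_i=(1+\eta)^{-i}$. Let $I$ be the least index with $x_I\le\zeta2^{-L}$.

Let $g=-f''$. On $(x_{i+1},x_i]$, for $i<I$, let $\tilde g$ be the Taylor polynomial of $g$ at $x_i$ of degree $d-1$. On $[0,x_I]$, let $\tilde g=g(x_I)$.

By Lemma 1, $g$ has nonnegative coefficients in powers of $x_i-y$. Thus $0\le\tilde g\le g$, and $\tilde g$ is nonincreasing on each piece. Since $\tilde g(x_i)=g(x_i)$, it is nonincreasing throughout. It follows that

$$\tilde f(x)=f'(1)x+\int_0^1\min\{x,y\}\,\tilde g(y)\,dy$$

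is regular, with $I+1$ pieces of degree at most $d+1$. The same formula with $g$ gives $f$. Hence $0\le f-\tilde f\le\int_0^1y(g-\tilde g)\,dy$.

The interval $[0,x_I]$ contributes at most $x_If'(0)\le x_I2^Lf(1)\le\zeta f(1)$. Elsewhere, Taylor's theorem gives $g(y)-\tilde g(y)\le(\eta y)^d|g^{(d)}(y)|/d!$, because $|g^{(d)}|$ is nonincreasing. The beta integral and Lemma 1 give

$$\int_0^1y^{d+1}|g^{(d)}(y)|\,dy=(d+1)!\sum_{j\ge d+2}a_j\le(d+1)!\,f(1).$$

Thus $f-\tilde f\le2\zeta f(1)\le\varepsilon\,\mathrm{OPT}/(2K)$. Replacing all lifts lowers the optimum by at most $\varepsilon\,\mathrm{OPT}/2$. Theorem 1 with accuracy $\varepsilon/2$ now gives the required ratio.

Here $P=\tilde O(L(K/\varepsilon)^{1/d})$. Each piece is computed in $O(L)$ operations by running (1) on power series truncated at order $d+2$. This proves the time bound. $\square$

### A.3. Proofs in Section 5

*Proof of Theorem 3:* Take a Subset Sum instance with positive integers $c_1,\dots,c_n\le B$ and target $B$. For each $K\in\{1,\dots,n\}$, put

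$$T=(K+1)B,\qquad y_v=(B+c_v)/T\in\Big[\frac1{K+1},\frac2{K+1}\Big].$$

A set $S$ of size $K$ solves the instance exactly when $\sum_Sy_v=1$. Otherwise $|1-\sum_Sy_v|\ge1/T$.

(i) Put $\kappa=(K+1)^2$. Define the integers $m_v=T^2(1+\kappa y_v)^2$ and $m=\max_vm_v$. Take

$$L=2,\qquad A_{v,0}=m-m_v,\qquad q_v=0,\qquad p_v=\frac1{y_v(1+\kappa y_v)}\le1.$$

Then

$$f_v(x)=m_v(2p_vx-p_v^2x^2)=T^2\big[1+2\kappa x-(1-x/y_v)^2\big].$$

A solving set attains lift $T^2(K+2\kappa)$ at $x=y$. For any other set, $\sum_Sy_v^2\le1$ and Cauchy–Schwarz give $\sum_S(1-x_v/y_v)^2\ge1/T^2$. Its lift is therefore smaller by at least $1$.

Both lift and total adoption are at most $nm$. With $\varepsilon=1/(2nm)$, an approximation for either objective thus finds a solving set of size $K$ whenever one exists. Since $1/\varepsilon=O(n^5B^2)$, trying all $K$ would solve Subset Sum in time $n^{O(1)}B^{1-2\delta}$. This contradicts the bound of Abboud et al. (2022).

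(ii) Take $f_v(x)=(1+y_v)\min\{x/y_v,1\}$. Since $y_v\le1$, we have $f_v(x)\le1+x-|x-y_v|$, with equality at $y_v$. A solving set attains $K+1$, and any other set attains at most $K+1-1/T$.

Accuracy $\varepsilon=1/(2(K+1)T)$ separates these cases. As $1/\varepsilon=O(n^2B)$, the assumed scheme would solve Subset Sum in time $n^{O(1)}B^{1-\delta}$, again a contradiction. $\square$
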